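# The Optimal Cost of Smoothing a Convex Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bend, Mix and Release (BMR) smoothing of Scaman, Dos Santos, Barlier and Colin divides the approximation error of randomized smoothing by any factor $s\le\sqrt d$, where $d$ is the dimension. Its gradient estimator is biased, and can need $e^{\Omega(s^2)}$ samples. For convex Lipschitz objectives, we obtain the same smoothness and approximation error with an exactly unbiased estimator that makes $O(\ln^2 s)$ queries in expectation. We then prove that no smoothing method has a smaller cost, up to a constant factor. The lower bound allows non-convex approximations and adaptive queries at any distance, and extends to biased estimators. Thus, with $K$ expected queries and no bias, the factor $\sqrt d$ of randomized smoothing can be reduced to $\max\{1,\sqrt d\,e^{-\Theta(\sqrt K)}\}$ and no further. We also determine, up to one logarithmic factor, how many parallel rounds smoothing requires.

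## 1 Introduction

Non-smooth objectives are often minimized by running a first-order method on a smooth approximation. Such an approximation is judged by its smoothness, its distance to the objective, and the cost of its gradient. Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-Lipschitz, and fix the smoothness at $L/\mu$. Randomized smoothing (RS) [2] then has error $\mu L\sqrt d$, and one query gives an unbiased gradient. The Moreau envelope (ME) has error $\mu L/2$, but its gradient is the solution of an optimization problem.

Scaman et al. [1] connect these two methods through BMR. Their main guarantee is an error of $\mu L(\frac12+\sqrt d/s)$, for a parameter $s\ge1$ that also governs the cost. With their importance sampling estimator, $K$ samples only allow $s=O(\sqrt{\ln K})$ (see Remark 1). For non-convex objectives there is little room for improvement: under locality and invariance assumptions, Kornowski and Shamir [3] show that efficient smoothing must lose a factor $\sqrt d$, up to logarithms.

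For convex objectives, the closest work is that of Asi et al. [4]. They use multilevel Monte Carlo [5, 6] to estimate the ME gradient with bias $bL$, second moment $O(L^2)$ and $O(\ln^2(1/b))$ expected queries. They also note that the bias can be removed for finite sums on a ball, at a cost that depends logarithmically on the dimension. This anticipates the endpoint $s=\sqrt d$ of our upper bound for exact oracles. Their work does not determine what an unbiased method can achieve on a smaller budget. Nor would a lower bound for computing proximal points settle the question, since another approximation could be as accurate as ME and much cheaper.

**Table 1:** Guarantees for convex $L$-Lipschitz functions at smoothness $L/\mu$, with $K$ expected queries and second moment $O(L^2)$. Constant factors are omitted.

| Method | Approx. error | Gradient bias |
|---|---|---|
| RS [2] | $\mu L\sqrt d$ | $0$ |
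| BMR, importance sampling [1] | $\mu L(1+\sqrt{d/\ln K})$ | non-zero |
| ME, multilevel estimator [4] | $\mu L$ | $Le^{-c\sqrt K}$ |
| **Upper bound (this work)** | $\mu L(1+\sqrt d\,e^{-c\sqrt K})$ | $0$ |
| **Any method (this work)** | either $\ge\mu L\sqrt d\,e^{-C\sqrt K}$ | or $\ge Le^{-C\sqrt K}$ |

This work determines the trade-off over all smoothing methods (see Table 1). The upper bound debiases a stochastic gradient recursion by making three copies of it share most of their queries. The lower bound finds a point where every smooth approximation has a gradient that is hard to estimate. The same construction gives a nearly tight bound on the number of parallel rounds.

Section 2 defines the model and the approximation we use. Section 3 gives the estimator, its optimality, and the distributed bounds. All proofs are in the supplementary material.

## 2 Mix and Minimize

We first specify what counts as a smoothing method, and then describe a relative of BMR whose gradient is easier to estimate.

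### 2.1 Notation and definitions

Norms are Euclidean, $X\sim\mathcal N(0,I)$, and $c,C$ are positive absolute constants whose values may change. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. As in [1], RS and BMR are
$$f^{RS}_\gamma(x)=\mathbb E f(x+\gamma X),\qquad f_{\gamma,\alpha}(x)=-\tfrac1\alpha\ln\mathbb E\,e^{-\alpha f(x+\gamma X)}.$$
A *query* at $y$ returns $f(y)$ and a subgradient $\nabla f(y)$. Algorithms are measurable and must work for every measurable choice of subgradients.

**Definition 1** (Smoothing scheme). Fix $L,\mu>0$, and let $\kappa,\sigma\ge1$ and $0\le b\le1/48$. A *$(\kappa,b,\sigma)$-scheme* assigns to every convex $L$-Lipschitz $f$ an $L/\mu$-smooth function $\tilde f$ with $\sup|\tilde f-f|\le\kappa\mu L$. It also provides a randomized algorithm that, given $x$ and query access to $f$, returns $G$ with
$$\|\mathbb EG-\nabla\tilde f(x)\|\le bL,\qquad \mathbb E\|G\|^2\le\sigma^2L^2 .$$
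The scheme has *cost* $K\ge1$ if it makes at most $K$ queries in expectation, for all $f$ and $x$.

The function $\tilde f$ need not be convex, and may depend on $f$ in an arbitrary way. Queries may be adaptive and arbitrarily far from $x$.

### 2.2 The smoothing operator

**Definition 2** (Mix and Minimize). For $s\ge1$ and $\gamma=\mu/s$, let
$$f^{MM}_s(x)=\min_y\Big\{f^{RS}_\gamma(y)+\frac L{2\mu}\|y-x\|^2\Big\}.$$

This is the Moreau envelope of a randomized smoothing. Proximal steps on $f^{RS}_\gamma$ are already used in parallel optimization [7], so the novelty lies in the estimator rather than the operator. BMR reweights a Gaussian towards low values of $f$, whereas $f_s^{MM}$ translates it.

### 2.3 Smoothness and approximation error

**Proposition 1.** *Let $f$ be convex and $L$-Lipschitz. Then $f^{MM}_s$ is convex, $L$-Lipschitz and $L/\mu$-smooth, and*
$$|f^{MM}_s-f|\le\mu L\max\{1/2,\ \sqrt d/s\}.$$
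*Moreover, $f_{\gamma,\alpha}\le f^{MM}_s\le f^{RS}_\gamma$ for $\gamma=\mu/s$ and $\alpha=s^2/(\mu L)$.*

For these values of $\gamma$ and $\alpha$, the error bound of [1, Eq. (4)] is $\mu L(\frac12+\sqrt d/s)$, so nothing is lost by translating instead of reweighting.

**Remark 1.** The estimator of [1] needs exponentially many samples even for convex functions. Take $L=\mu=1$, $f(y)=\max\{y_1,0\}$ and $x_1=1/2$. The reweighted density of $y_1$ is proportional to $e^{-s^2(y_1^2+|y_1|)/2}$, which is even, so $\partial_1f_{\gamma,\alpha}(x)=1/2$. With probability at least $1-Ke^{-s^2/8}$, all $K$ Gaussian samples have $y_1>0$ and the estimate equals $1$. The estimate is never negative, so a bias of at most $1/4$ requires $K\ge e^{s^2/8}/4$.

## 3 Application to first-order and distributed optimization

A first-order method accesses the approximation through gradient estimates. We construct an unbiased one, show that its cost is optimal, and then consider parallel workers.

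### 3.1 Gradient computation

Fix $x$ and write $p^*=\nabla f^{MM}_s(x)$. A *chain* is a sequence with $p_0=0$ and
$$p_k=\frac1k\sum_{i=1}^k\nabla f(Y_i),\qquad Y_i\sim\mathcal N\big(x-\tfrac\mu Lp_{i-1},\ \gamma^2I\big)\ \text{ given the past}.\tag{1}$$
This is stochastic gradient descent on the problem of Definition 2, and it converges at the usual rate.

**Lemma 1.** *For $k\ge1$, $\ \mathbb E\|p_k-p^*\|^2\le4L^2/k$ and $\mathbb E\|p_k-p^*\|^4\le80L^4/k^2$.*

This rate is just too slow for multilevel debiasing to have both finite variance and finite cost, which is why the estimator of [4] is truncated. We obtain a faster rate by comparing one long chain with the average of two short ones, and coupling their queries *maximally*, that is, so that they coincide with the largest possible probability. Antithetic differences are a standard multilevel device [6, 8], and maximal couplings are used to debias MCMC in [9].

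---
**Algorithm 1** Unbiased gradient of $f^{MM}_s$

**Input:** point $x$, parameter $s\ge1$.

1. Draw $J\ge0$ with probabilities $q_j\propto2^{-j}\theta_j$, where $\theta_j=\min\{1,s^22^{-j/4}\}$. Set $n=2^J$.
2. Start three chains $p,a,a'$ at $0$.
3. For $k=1,\dots,n$:
   - take step $2k-1$ of $p$ and step $k$ of $a$, with maximally coupled queries;
   - take step $2k$ of $p$ and step $k$ of $a'$, with maximally coupled queries.
4. Set $H_n=p_{2n}-(a_n+a'_n)/2$.

**Output:** $p_1+H_n/q_J$.

---

When two coupled queries coincide, both chains use the same answer. The coupling takes $O(d)$ operations: draw the first point, keep it for the second chain with probability given by the density ratio (capped at one), and otherwise reflect it in the hyperplane bisecting the two means.

**Lemma 2** (Coupled differences). *For $n\ge1$, $\ \mathbb E\|H_n\|^2\le CL^2\min\{n^{-1},\ s^4n^{-3/2}\}$.*

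Only $O(\ln 2s)$ dyadic levels therefore decay at the critical rate $1/n$. All later levels can be kept at a bounded total price.

### 3.2 The optimal trade-off

Our main result is the following. Let $S=\min\{1/b,\ \sqrt d/\kappa\}$, with $1/0=\infty$.

**Theorem 1** (Cost of smoothing).

1. *For every $s\ge1$, the average of $\lceil C\ln 2s\rceil$ independent runs of Alg. 1 is an unbiased estimator of $\nabla f^{MM}_s(x)$. Its second moment is at most $2L^2$, and it makes $O(\ln^2 2s)$ queries in expectation.*
2. *Every $(\kappa,b,\sigma)$-scheme of cost $K$ satisfies $K\sigma^2\ge c\ln^2(2+S)$.*
3. *The least cost of a $(\kappa,b,\sqrt2)$-scheme is $\Theta(\ln^2(2+S))$, uniformly in $d$, $\kappa$ and $b$.*

In particular, for $K\ge C$, the best error factor $\kappa^*$ of a $(\kappa,0,\sqrt2)$-scheme of cost $K$ satisfies
$$\max\{1,\sqrt d\,e^{-C\sqrt K}\}\ \le\ \kappa^*\ \le\ \max\{1,\sqrt d\,e^{-c\sqrt K}\}.$$
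Removing the dimension from the error of RS, while keeping its gradients unbiased, costs $\Theta(\ln^2d)$ queries.

The lower bound builds on Nemirovski's maximum of linear forms [10] and on the idea, due to Bubeck et al. [7], of hiding it behind a "wall". Because the scheme chooses $\tilde f$, there is no prescribed vector that it must estimate. We deal with this by constructing two nearby points. From the first, the algorithm sees only the last linear form, and the approximation guarantee forces the gradient to point partly along that form. From the second, the forms are revealed one at a time. Smoothness then carries the forced gradient from the first point to the second.

**Remark 2.** Part 1 also holds for a stochastic oracle whose answers have norm at most $L$ and whose mean is a subgradient, with the same proof. No finite-sum structure is needed.

### 3.3 Distributed computation

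Alg. 1 is cheap on average, but occasionally runs a long chain. The next result shows that long runs cannot be avoided, even with many workers.

**Theorem 2** (Parallel rounds). *Consider $(\kappa,b,\sqrt2)$-schemes that always stop within $R\ge1$ rounds of at most $P$ simultaneous queries.*

1. *Every such scheme satisfies*
$$b\sqrt R+\kappa R^2\sqrt{\ln(2PR)/d}\ \ge\ c .$$
2. *Let $b>0$, $P\ge Cd/b^4$ and $\rho=\big(d/(\kappa^2\ln P)\big)^{1/4}$. The least possible number of rounds $R^*$ satisfies*
$$c\min\{b^{-2},\,1+\rho\}\ \le\ R^*\ \le\ C\min\{b^{-2},\,(1+\rho)\ln(1/b)\}.$$

For polynomially many workers and a sufficiently small inverse-polynomial bias, a dimension-free error thus takes $d^{1/4}$ rounds, up to logarithms. This is the factor that such an error saves in the iteration count of [1, Eqs. (9) and (10)]. For convex approximations, this obstruction is suggested by the optimization lower bound of [7]. Our direct argument also covers non-convex approximations and gives the dependence on $P$ and $b$. The upper bound is attained by the Moreau envelope of BMR.

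## 4 Conclusion

For convex objectives, dividing the error of RS by $s$ with unbiased gradients costs $\Theta(\ln^2 s)$ expected queries, whereas BMR with importance sampling needs exponentially many. Our results do not address the non-convex guarantees of [1]. Three questions remain: the constant in the exponent $\Theta(\sqrt K)$, the factor $\ln(1/b)$ in Theorem 2, and whether the gradient of BMR itself can be estimated at the optimal cost.

# Supplementary Material

Replacing $f$ by $f(\mu\,\cdot)/(\mu L)$, we assume throughout that $L=\mu=1$. We use the following standard facts. If $F$ is convex and $1$-Lipschitz, its Moreau envelope $\min_y\{F(y)+\frac12\|y-x\|^2\}$ is convex, $1$-Lipschitz and $1$-smooth, and lies between $F-\frac12$ and $F$. Its gradient at $x$ is $x-y^*$, where $y^*$ is the minimizer.

**Proof of Proposition 1.** The function $F=f^{RS}_\gamma$ is convex and $1$-Lipschitz, and $f\le F\le f+\gamma\sqrt d$. The facts above give every claim except the comparison with BMR. For any $y$, a change of variables and Jensen's inequality give
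$$\mathbb Ee^{-\alpha f(x+\gamma X)}=\mathbb Ee^{-\alpha f(y+\gamma X)-\langle X,y-x\rangle/\gamma-\|y-x\|^2/(2\gamma^2)}\ge e^{-\alpha F(y)-\|y-x\|^2/(2\gamma^2)}.$$
Take logarithms, use $\alpha\gamma^2=1$, and optimize over $y$. ∎

**Proof of Lemma 1.** Let $T(p)=\nabla f^{RS}_\gamma(x-p)=\mathbb E\nabla f(x-p+\gamma X)$. Optimality in Definition 2 gives $T(p^*)=p^*$, and convexity gives
$$\langle T(p)-T(p'),p-p'\rangle\le0.\tag{2}$$
Let $M_k=k(p_k-p^*)$ and $\xi=\nabla f(Y_k)-p^*$, so that $M_k=M_{k-1}+\xi$ and $\|\xi\|\le2$. Write $\|M_k\|^2=\|M_{k-1}\|^2+W$, where $W=2\langle M_{k-1},\xi\rangle+\|\xi\|^2$.

Given the past, $\xi$ has mean $T(p_{k-1})-T(p^*)$. By (2), the conditional mean of $W$ is at most $4$, and so $\mathbb E\|M_k\|^2\le4k$. Since $W^2\le32\|M_{k-1}\|^2+32$,
$$\mathbb E\|M_k\|^4\le\mathbb E\|M_{k-1}\|^4+40\,\mathbb E\|M_{k-1}\|^2+32 .$$
Summing gives $\mathbb E\|M_k\|^4\le80k(k-1)+32k\le80k^2$. ∎

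**Proof of Lemma 2.** Each of $p,a,a'$ has the law (1), so Lemma 1 gives $\mathbb E\|H_n\|^2\le16/n$.

For the second bound, differentiate the Gaussian density, recalling that $\gamma=1/s$:
$$DT(p)[v]=-s\,\mathbb E\big[\langle X,v\rangle\nabla f(x-p+\gamma X)\big],$$
$$D^2T(p)[v,v]=s^2\,\mathbb E\big[(\langle X,v\rangle^2-\|v\|^2)\nabla f(x-p+\gamma X)\big].$$
Their norms are at most $s\|v\|$ and $2s^2\|v\|^2$. Hence $T$ is $s$-Lipschitz, and
$$\big\|T(p)+T(p')-2T(\tfrac{p+p'}2)\big\|\le\tfrac{s^2}2\|p-p'\|^2.\tag{3}$$

For $k\ge1$, let $\bar a_k=(a_k+a'_k)/2$ and $Z_k=2k(p_{2k}-\bar a_k)=2kH_k$. Let $\mathcal F_k$ be the history after $k$ iterations of the loop. The increment $I_k=Z_{k+1}-Z_k$ is the sum of the two new gradients of $p$, minus the new gradients of $a$ and $a'$. Therefore
$$\begin{aligned}\mathbb E[I_k\mid\mathcal F_k]&=T(p_{2k})+\mathbb E[T(p_{2k+1})\mid\mathcal F_k]-T(a_k)-T(a'_k)\\&=2\big(T(p_{2k})-T(\bar a_k)\big)+r_k .\end{aligned}$$
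By (3) and $\|p_{2k+1}-p_{2k}\|\le1/k$, the remainder satisfies $\|r_k\|\le s/k+\frac{s^2}2\|a_k-a_k'\|^2$. The fourth-moment bound of Lemma 1 then gives $(\mathbb E\|r_k\|^2)^{1/2}\le19s^2/k$. By (2), the other term has a non-positive inner product with $Z_k$.

The total variation distance between $\mathcal N(m,\gamma^2I)$ and $\mathcal N(m',\gamma^2I)$ is at most $s\|m-m'\|/2$. By Lemma 1, each of the two coupled pairs in iteration $k+1$ thus differs with probability at most $2s/\sqrt k$. A pair that coincides contributes nothing to $I_k$, and any pair contributes at most $2$ in norm. Hence $\mathbb E\|I_k\|^2\le32s/\sqrt k$.

With $u_k=\mathbb E\|Z_k\|^2$, we have $u_1\le16$ and
$$u_{k+1}\le u_k+38s^2\sqrt{u_k}/k+32s/\sqrt k .$$
So $\bar u=\max_{k\le n}u_k$ satisfies $\bar u\le16+38s^2(1+\ln n)\sqrt{\bar u}+64s\sqrt n$. This implies
$$\bar u\le32+38^2s^4(1+\ln n)^2+128s\sqrt n\le Cs^4\sqrt n .$$
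Dividing by $4n^2$ completes the proof. ∎

**Proof of Theorem 1, part 1.** Let $\Lambda=\sum_{j\ge0}\theta_j$, so that $1\le\Lambda\le C\ln2s$. The normalizing constant of $(q_j)$ lies in $[1,2]$, and Lemma 2 reads $\mathbb E\|H_{2^j}\|^2\le C2^{-j}\theta_j^2$. The output $\hat G$ of one run therefore satisfies
$$\mathbb E\|\hat G\|^2\le2+2\sum_j\mathbb E\|H_{2^j}\|^2/q_j\le C\Lambda .$$
One run makes at most $\sum_j4\cdot2^jq_j\le4\Lambda$ queries in expectation. By absolute convergence and Lemma 1,
$$\mathbb E\hat G=\mathbb Ep_1+\sum_{j\ge0}(\mathbb Ep_{2^{j+1}}-\mathbb Ep_{2^j})=p^*.$$
Averaging $\lceil C\ln2s\rceil$ runs makes the variance at most $1$. Since $\|p^*\|\le1$, the second moment is then at most $2$. ∎

Both lower bounds follow from the next inequality.

**Lemma 3.** *Consider a $(\kappa,b,\sigma)$-scheme that makes at most $P$ queries per round and uses at most $K\ge1$ rounds in expectation. Let $n\ge2$, $\delta>0$ and $\Delta=(n+1)\delta$. Assume that $\Delta\sqrt n\le1/5$ and $d\ge2(n+3)$, and set $\eta=KPn^2e^{-d\delta^2/256}$. Given real numbers $\psi_1,\dots,\psi_n$ with $\psi_n\ge0$, define*
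$$Q_0=0,\qquad Q_t=4\psi_t^2+25\sum_{i\le t}(\psi_t-\psi_i)^2 .$$
*Then there is a random instance on which the number $N$ of rounds satisfies*
$$\frac{\psi_n}{12}\le\sigma\sqrt{\mathbb EQ_{\min\{N,n\}}}+\sqrt{Q_n}\,\big(2b+56\kappa\Delta\sqrt n+\sigma\delta+3\sigma\sqrt\eta\big).\tag{4}$$

**Proof of Lemma 3.**

*Step 1: the functions.* Fix orthonormal vectors $e_0,w,u,v_1,\dots,v_n$, and let $v_{n+1}=2\sqrt\Delta\,u$. For $1\le i\le n+1$, put
$$\delta_i=(n+1-i)\delta,\qquad g_i=(4+\delta_i)w+v_i .$$
For $I\subset\{1,\dots,n+1\}$, define
$$f_I(y)=\tfrac16\max\big\{2\|y\|,\ \max_{i\in I}\langle g_i,y\rangle\big\}.$$
Since $\delta_i\le1$ and $\|v_i\|\le1$, these functions are convex and $1$-Lipschitz, and
$$\langle g_i,y\rangle>2\|y\|\quad\Longrightarrow\quad\langle w,y\rangle>\|y\|/5.\tag{5}$$
When the norm term attains the maximum, the oracle returns the subgradient $y/(3\|y\|)$, or $0$ if $y=0$. Otherwise it returns $g_i/6$ for the smallest maximizing index. Let $f=f_{\{1,\dots,n+1\}}$ and $f^\circ=f_{\{n+1\}}$.

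Let $U$ be a uniformly random orthogonal matrix. A *run on $f_I$ from $z$* means a run of the algorithm on $f_I\circ U^\top$ at the point $Uz$. We multiply its queries and output by $U^\top$ to express them in the original coordinates. What the algorithm sees depends on $U$ only through $Uz$ and $(Ug_i)_{i\in I}$.

Let $m(z)$ and $m^\circ(z)$ be the mean outputs of runs on $f$ and $f^\circ$ from $z$, averaged over $U$ and the algorithm's coins. Applying Definition 1 for each $U$ and averaging gives
$$\|m(z)-m(z')\|\le\|z-z'\|+2b,\qquad\|m^\circ(z)\|\le4\kappa.\tag{6}$$
For the second bound, a step of length $t$ along the gradient of an approximation $\tilde f$ shows that $t\|\nabla\tilde f\|-t^2/2\le t+2\kappa$. Taking $t=2\sqrt\kappa$ yields $\|\nabla\tilde f\|\le3\kappa$.

We also need a concentration bound. Let $V$ be a fixed subspace of dimension at most $d/2$, and let $a\perp V$ be a fixed vector. Suppose that $Uy$ is determined by the coins and the restriction $U|_V$. Given these, the component of $y$ orthogonal to $V$ is uniform on a sphere of $V^\perp$. A coordinate of a uniform unit vector in $\mathbb R^D$ exceeds $t\ge0$ with probability at most $e^{-Dt^2/2}$. Thus
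$$\langle a,y\rangle\le\delta\|a\|\|y\|/8\tag{7}$$
except with conditional probability at most $e^{-d\delta^2/256}$. If $\|a\|^2\le2$, the right-hand side is at most $\delta\|y\|/5$.

*Step 2: a forced gradient.* Set
$$r=48\kappa,\qquad\nu=(1+n\Delta^2)^{-1/2}\in[0.98,1],\qquad w'=\nu\Big(w-\Delta\sum_{i\le n}v_i\Big).$$
Consider the circular arc $z(\varphi)=r(e_0\cos\varphi+w'\sin\varphi)$ for $0\le\varphi\le\pi/3$. By the spherical symmetry just described,
$$m^\circ(z(\varphi))=A(\varphi)z(\varphi)+B(\varphi)g_{n+1}$$
for some scalars $A(\varphi)$ and $B(\varphi)$.

The tangent $\dot z$ is orthogonal to $z$, and $\langle g_{n+1},\dot z\rangle=4\nu r\cos\varphi$. Also, $f^\circ(z(0))=r/3$ and $f^\circ(z(\pi/3))\ge r/2$. Integrate the gradient of the approximation along the arc for each $U$, and then average over $U$. This gives
$$\int_0^{\pi/3}4\nu rB(\varphi)\cos\varphi\,d\varphi\ \ge\ \frac r6-2\kappa-\frac{\pi br}3\ \ge\ \frac r{12}.$$
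Hence $B(\varphi)\ge1/48$ for some $\varphi$, which we now fix. Define
$$x'=z(\varphi),\qquad x=r(e_0\cos\varphi+\nu w\sin\varphi).$$
Then $x'=x-\Delta\langle w,x\rangle\sum_{i\le n}v_i$, so $\|x-x'\|\le r\Delta\sqrt n$. The point $x$ is a multiple of $e_0+\tau w$ for some $\tau\in[0,\sqrt3]$. Finally, $\langle m^\circ(x'),e_0\rangle=Ar\cos\varphi$, so (6) gives $|A|r\le8\kappa$.

*Step 3: a test vector.* For $0\le t\le n$, let $V_t=\operatorname{span}(x,g_1,\dots,g_t)$, with orthogonal projection $\Pi_t$. For $1\le t\le n$, define
$$\zeta_t=\psi_t(w-\tau e_0)+\sum_{i\le t}(4+\delta_i)(\psi_i-\psi_t)v_i,$$
and set $\zeta=\zeta_n$. We have $\|\zeta_t\|^2\le Q_t$, $\ \langle\zeta_t,x\rangle=0$, and $\langle\zeta_t,g_i\rangle=(4+\delta_i)\psi_i$ for $i\le t$. Thus $\Pi_0\zeta=0$ and $\Pi_t\zeta=\Pi_t\zeta_t$, so
$$\|\Pi_t\zeta\|^2\le Q_t\qquad(0\le t\le n).\tag{8}$$
Since $\langle\zeta,g_{n+1}\rangle=4\psi_n$, Step 2 gives
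$$\langle\zeta,m^\circ(x')\rangle=4B\psi_n+A\langle\zeta,x'-x\rangle\ge\frac{\psi_n}{12}-8\kappa\Delta\sqrt n\sqrt{Q_n}.\tag{9}$$

*Step 4: from $x'$, the function $f$ looks like $f^\circ$.* For $i\le n$, let $a_i=\Delta w+v_i-v_{n+1}$. This vector is orthogonal to both $x'$ and $g_{n+1}$, and $\|a_i\|^2=\Delta^2+1+4\Delta\le2$. Moreover,
$$\langle g_i-g_{n+1},y\rangle=-i\delta\langle w,y\rangle+\langle a_i,y\rangle .$$
Suppose that (7) holds at $y$ for every $a_i$. By (5), any $i\le n$ with $\langle g_i,y\rangle>2\|y\|$ then has $\langle g_i,y\rangle<\langle g_{n+1},y\rangle$. So the oracles of $f$ and $f^\circ$ agree at $y$.

The algorithm's whole transcript on $f^\circ$ from $x'$, including its length, is determined by the coins and the restriction of $U$ to $\operatorname{span}(x',g_{n+1})$. Condition on these, take a union bound over queries and indices, and average. The runs on $f$ and $f^\circ$ differ with probability at most $KPne^{-d\delta^2/256}\le\eta$. By Cauchy–Schwarz, $\|m(x')-m^\circ(x')\|\le2\sigma\sqrt\eta$. Combining this with (6) and (9),
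$$\langle\zeta,m(x)\rangle\ge\frac{\psi_n}{12}-\sqrt{Q_n}\,\big(2b+56\kappa\Delta\sqrt n+2\sigma\sqrt\eta\big).\tag{10}$$

*Step 5: from $x$, each round reveals at most one form.* Consider an auxiliary run from $x$, followed for at most $n-1$ rounds, in which round $t$ is answered by the oracle of $f_{\{1,\dots,t\}}$. On a transcript where the algorithm is undefined, let it stop and return $0$. The queries it submits in round $t$ are determined by the coins and $U|_{V_{t-1}}$. Its decision to stop after $t$ rounds, and the vector it then returns, are determined by the coins and $U|_{V_t}$.

Let $\mathcal G$ be the event that (7) holds in all of the following cases:

- $y$ is a query of round $t\le n-1$, and $a=v_j-v_t\perp V_{t-1}$ with $t<j\le n+1$;
- $y$ is the output after $t\le n-1$ rounds, and $a=\zeta-\Pi_t\zeta\perp V_t$.

There are at most $(n-1)Pn+n\le Pn^2$ conditions, so $\mathbb P(\mathcal G^c)\le\eta$. For $j>t$,
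$$\langle g_j-g_t,y\rangle=-(j-t)\delta\langle w,y\rangle+\langle v_j-v_t,y\rangle .$$
As in Step 4, on $\mathcal G$ all auxiliary answers agree with those of $f$. The true run on $f$ from $x$ then coincides with the auxiliary run through round $n-1$.

Let $N$ and $G$ be the number of rounds and the output of the true run. On $\mathcal G\cap\{N<n\}$, (7) and (8) give $\langle\zeta,G\rangle\le(\sqrt{Q_N}+\delta\sqrt{Q_n})\|G\|$. In every case, $\langle\zeta,G\rangle\le\sqrt{Q_n}\|G\|$. Therefore
$$\langle\zeta,G\rangle\le\Big(\sqrt{Q_{\min\{N,n\}}}+(\delta+\mathbf 1_{\mathcal G^c})\sqrt{Q_n}\Big)\|G\| .$$
By Cauchy–Schwarz,
$$\langle\zeta,m(x)\rangle\le\sigma\sqrt{\mathbb EQ_{\min\{N,n\}}}+\sigma(\delta+\sqrt\eta)\sqrt{Q_n}.$$
Together with (10), this proves (4). ∎

**Proof of Theorem 1, part 2.** Since $K,\sigma\ge1$, we may assume that $S$ exceeds a large absolute constant and that $K\sigma^2\le\ln^2S$. Treat each query as a round, so $P=1$, and take
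$$n=\lfloor S^{1/4}\rfloor,\qquad\delta=n/\sqrt d,\qquad\psi_t=\ln t .$$
We have $\ln^2t\le t$ and $\sum_{i\le t}\ln^2(t/i)\le t\int_0^1\ln^2z\,dz=2t$. Hence $Q_t\le54t$, and $\mathbb EQ_{\min\{N,n\}}\le54K$.

From $b\le1/S$ and $\sqrt d\ge\kappa S\ge n^4$, we obtain
$$b\le n^{-4},\qquad\kappa\Delta\sqrt n\le2n^{-3/2},\qquad\sigma\delta\le n^{-3}\ln S,\qquad\eta\le n^2e^{-n^2/256}\ln^2S .$$
The assumptions of Lemma 3 therefore hold for large $S$. As $\sqrt{Q_n}\le\sqrt{54n}$, the last term of (4) is then at most $1$. We conclude that $\frac1{12}\ln n\le\sigma\sqrt{54K}+1$, which gives $K\sigma^2\ge c\ln^2(2+S)$. ∎

**Proof of Theorem 1, part 3.** The lower bound is part 2. If $S=\sqrt d/\kappa$, the upper bound follows from part 1 and Proposition 1 with $s=\max\{1,S\}$.

If $S=1/b$, take $s=\sqrt d$ and truncate as in [4]. Let $j_0=\lceil\log_2(4/b^2)\rceil$, and return $p_1$ after one query whenever $J\ge j_0$. The mean becomes $\mathbb Ep_{2^{j_0}}$, which has norm at most $1$ and is within $b$ of $p^*$ by Lemma 1. The sums in the proof of part 1 now have $j_0$ terms, so one run has cost and second moment $O(j_0)$. Averaging $O(j_0)$ runs gives the result. ∎

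**Proof of Theorem 2, part 1.** Take $n=R+1$, $K=R$, $\psi_1=\dots=\psi_R=0$ and $\psi_n=1$. Then $Q_{\min\{N,n\}}=0$ and $Q_n\le25n$. Let $\delta=C_0\sqrt{\ln(2PR)/d}$, where the absolute constant $C_0$ is large enough that $15\sigma\sqrt{n\eta}\le1/24$.

If Lemma 3 applies, (4) gives
$$\tfrac1{24}\le5\sqrt n\,\big(2b+56\kappa\Delta\sqrt n+\sqrt2\,\delta\big)\le C\big(b\sqrt R+\kappa R^2\delta\big).$$
Otherwise $\Delta\sqrt n>1/5$ or $d<2(n+3)$. Each of these implies $\kappa R^2\delta\ge c$ directly. ∎

**Proof of Theorem 2, part 2.** The lower bound is immediate if $R>P$, since $P\ge d\ge\rho$. If $R\le P$, then $\ln(2PR)\le3\ln P$, and part 1 gives $R\ge c/b^2$ or $R\ge c\rho$. As $R\ge1$, the lower bound follows.

For the upper bound, one chain with $s=\sqrt d$ and $\lceil4/b^2\rceil$ steps is a valid scheme, by Lemma 1 and Proposition 1. It remains to achieve $C(1+\rho)\ln(1/b)$ rounds.

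*The approximation.* Let $F=f_{\gamma,\alpha}$, with
$$\gamma=\kappa/\sqrt d,\qquad\alpha=\min\{\sqrt{\ln P}/(2\gamma),\ 1/\gamma^2\}.$$
The function $F$ is convex, because convolution preserves log-concavity. By [1, Lemma 1 and Proposition 3], it is $\beta$-smooth with $\beta=1/(\alpha\gamma^2)=\max\{2\rho^2,1\}$, and
$$\nabla F(y)=\mathbb E[\omega\nabla f(y+\gamma X)],\qquad\omega=\frac{e^{-\alpha f(y+\gamma X)}}{\mathbb Ee^{-\alpha f(y+\gamma X)}} .$$
In particular, $F$ is $1$-Lipschitz. Jensen's inequality gives $F\le f^{RS}_\gamma\le f+\kappa$. Bounding $f$ from below by a tangent plane gives $F\ge f-\alpha\gamma^2/2\ge f-\frac12$. The Moreau envelope $\tilde f$ of $F$ is therefore $1$-smooth and within $\kappa$ of $f$.

*One round.* An $\ell$-Lipschitz function $h$ satisfies the Gaussian concentration bound $\mathbb Ee^{t(h(X)-\mathbb Eh(X))}\le e^{t^2\ell^2/2}$. With Jensen's inequality for the denominator, this gives $\mathbb E\omega^2\le e^{2\alpha^2\gamma^2}\le\sqrt P$.

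From $P$ independent samples $Y_i\sim\mathcal N(y,\gamma^2I)$, form the estimator of [1], namely $\hat g=\sum_i\omega_i\nabla f(Y_i)/\sum_i\omega_i$. The unknown normalization of the weights cancels. We have $\|\hat g\|\le1$ and
$$\hat g-\nabla F(y)=\hat g\Big(1-\frac1P\sum_i\omega_i\Big)+\Big(\frac1P\sum_i\omega_i\nabla f(Y_i)-\nabla F(y)\Big).$$
Hence $\mathbb E\|\hat g-\nabla F(y)\|\le2(\mathbb E\omega^2/P)^{1/2}\le2P^{-1/4}$.

*Acceleration.* The function $\Phi(y)=F(y)+\frac12\|y-x\|^2$ is $1$-strongly convex and $(1+\beta)$-smooth. Let $y^*$ be its minimizer and $q=(1+\beta)^{-1/2}$. Run accelerated gradient descent from $y_0=x$, with step $q^2$ and momentum $(1-q)/(1+q)$, using one round per gradient. For arbitrary gradient errors $\xi_i$, [11, Proposition 4] states that
$$\Phi(y_R)-\Phi(y^*)\le(1-q)^R\Big(\sqrt{2(\Phi(y_0)-\Phi(y^*))}+\sqrt2\sum_{i=1}^R\|\xi_i\|(1-q)^{-i/2}\Big)^2.$$
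Here $\Phi(y_0)-\Phi(y^*)\le\frac12$. By strong convexity,
$$\mathbb E\|y_R-y^*\|\le\sqrt2\,e^{-qR/2}+8P^{-1/4}/q .$$
We have $1/q\le2(1+\rho)\le4d^{1/4}$. For $P\ge64^4d/b^4$ and $R=\lceil(2/q)\ln(3/b)\rceil$, the right-hand side is thus at most $b$.

Return the projection of $x-y_R$ onto the unit ball. Since $\nabla\tilde f(x)=x-y^*$ lies in that ball, the output has bias at most $b$ and norm at most $1$. ∎
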